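# Minimax Optimal Rates of Gradient Descent for Minimum Error Entropy in Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—We analyze gradient descent for the minimum error entropy (MEE) principle in linear regression when the scaling parameter decreases during the iteration. The existing theory uses a large scaling parameter and gives a squared error of order $1/m$ for $m$ observations, the same as least squares. We prove an error bound that holds from any starting point and allows the noise to contain an arbitrary component independent of the input. For independent noise with an unknown bounded density of roughness index $s\in(0,1)$, the squared error in dimension $n$ is at most $(n/m)^{1/s}+\min\{nm^{-3/(1+2s)},(n/m^2)^{2/(1+4s)}\}$ up to logarithmic factors. For fixed $n$ this is polynomially smaller than $1/m$. A matching lower bound holds for all estimators, and for $s>1/4$ and moderate $n$ the two bounds agree up to a constant. The scaling parameter can be selected from the data.**

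***Index Terms*—Minimum error entropy, gradient descent method, kernel annealing, global convergence, minimax rate.**

## I. Introduction

The accuracy of least squares is governed by the variance of the noise. A sharp peak or a jump of the noise density carries further information about the regression coefficients, and least squares ignores it. The minimum error entropy (MEE) principle [1] was designed to use the whole error distribution. It is natural to ask how much it can gain, and whether gradient descent realizes the gain.

Let $\{(\mathbf x_i,y_i)\}_{i=1}^m$ be independent copies of $(X,Y)\in\mathbb R^n\times\mathbb R$, and put $e_i=y_i-\mathbf w^\top\mathbf x_i$. With the Gaussian kernel $K(u)=(2\pi)^{-1/2}e^{-u^2/2}$ and a scaling parameter $h>0$, minimizing the empirical Rényi entropy of order two amounts to minimizing the non-convex function

$$R_h(\mathbf w)=-\frac{h^2}{m^2}\sum_{i=1}^m\sum_{j=1}^mK\Big(\frac{e_i-e_j}{h}\Big).$$

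Hu, Wu and Zhou [2] proved that gradient descent on $R_h$ converges for bounded data and large $h$. For the Gaussian kernel and a constant step size, their bound on the squared error after $T$ steps has order $e^{-cT}+h^{-4}+1/m$. In this regime MEE is a perturbation of least squares. Later work treats kernel methods [3] and weak moment conditions [4], and parametric rates for gradient descent on other non-convex robust losses are given in [5]. For independent noise, the global minimizer is known to be consistent when $h\to0$ slowly [6]. None of these bounds decays faster than $1/m$.

Faster rates are classical when the noise density is known and has a singularity [7]. For an unknown density they have been obtained under symmetry and shape restrictions, by Kao, Xu and Zhang [8] and by Compton and Valiant [9]. Compton and Schramm [10] give polynomial time regression estimators for heteroscedastic Gaussian noise and for symmetric log-concave noise, and a computationally inefficient one for mixtures of the latter. Our purpose is to show that gradient descent for MEE beats the rate $1/m$ without symmetry, shape or moment conditions, and that its rate is then the best possible.

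We consider the model

$$Y=\mathbf w_*^\top X+\xi+\zeta,\qquad \mathbf E(\zeta|X)=0,\qquad\|\zeta\|_{\psi_2}\le\nu,$$

where $\xi$ is independent of $(X,\zeta)$ and has an arbitrary distribution. Here $\|U\|_{\psi_2}=\inf\{c>0:\mathbf Ee^{U^2/c^2}\le2\}$. The covariance matrix $V$ of $X$ has its eigenvalues in a known interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and $\|\mathbf v^\top V^{-1/2}(X-\mathbf EX)\|_{\psi_2}\le M$ for all unit vectors $\mathbf v$. The model of [2] is covered by taking $\xi=0$.

Choose a starting point $\hat{\mathbf w}_0$, a positive number $\rho_0\ge\|\hat{\mathbf w}_0-\mathbf w_*\|$, a number of steps $T$, and $\delta\in(0,1)$. Set

$$\ell=\log\frac{mT}{\delta},\quad\theta=\frac13\sqrt{\frac{\lambda_{\min}}{\lambda_{\max}}},\quad q=\sqrt{1-\theta^2},\quad\rho_t=\rho_0q^t,\quad\bar h_t=\ell^2\sqrt{\lambda_{\max}}\,\rho_t.$$

Given a terminal scaling parameter $h$, let $h_t=\max\{h,\bar h_t\}$ and iterate

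$$\hat{\mathbf w}_{t+1}=\hat{\mathbf w}_t-\eta_t\nabla R_{h_t}(\hat{\mathbf w}_t),\qquad\eta_t=\frac{\theta\rho_t}{\|\nabla R_{h_t}(\hat{\mathbf w}_t)\|}.\tag{1}$$

No move is made if the gradient vanishes. Decreasing the scaling parameter is the kernel annealing heuristic of Erdogmus and Principe [11]. Normalized steps of geometrically decreasing length go back to Shor and Goffin [12].

Let $\psi(y)=ye^{-y^2/2}$ and let $\xi'$ be an independent copy of $\xi$. Define

$$A(h)=\mathbf E\,\psi'\Big(\frac{\xi-\xi'}h\Big),\quad Q(h)=\mathbf E\,e^{-|\xi-\xi'|/h},\quad L(h)=\sup_y\Pr\{y\le\xi\le y+h\},$$

$$\kappa(h)=\frac{\big(L(h)+\ell/m\big)\min\{Q(h),\,A(h)+1/m\}}{m\,A(h)^2},\qquad\Lambda(h)=\log\frac e{A(h)}.$$

The number $A(h)\in(0,1]$ measures the curvature of the risk, and $\kappa(h)$ is a noise to signal ratio for its gradient. We call $h>0$ *admissible* if

$$n\ell^6\kappa(h)\le\theta^2\quad\text{and}\quad h\ge\ell^2\nu/\theta.\tag{2}$$

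Let $\Delta\in[0,\infty]$ be the diameter of the support of $\xi$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $M$, and $\asymp$ means equality up to such constants. In all upper bounds we assume that $\ell$ exceeds a sufficiently large constant of the same kind.

**Theorem 1:** If $h$ and $h_0,\dots,h_{T-1}$ are admissible, then with probability at least $1-\delta$,

$$\|\hat{\mathbf w}_T-\mathbf w_*\|^2\le2\rho_0^2\Big(1-\frac{\lambda_{\min}}{9\lambda_{\max}}\Big)^T+\frac{C}{\lambda_{\min}}\,\mathcal E,\tag{3}$$

where

$$\mathcal E=\big(\min\{h,\Delta\}^2+\nu^2\big)\,\kappa(h)\Big(n+\log\frac1\delta\Big)+\frac{\nu^6\Lambda(h)^2}{h^4}.$$

If $\xi=0$, then $\Delta=0$ and $A=Q=L=1$, so $\mathcal E\le2\nu^2(n+\log\frac1\delta)/m+\nu^6/h^4$. These are the terms in [2, Theorem 2], and the contraction rate now involves the condition number instead of its square. If $\zeta=0$ and $L(h)\ge\frac12$, then $\kappa\le C/m$ on $[h,\infty)$ by Lemma 6 below. Thus the rate $n/m$ holds for every independent noise once $m\ge Cn\ell^6/\theta^2$.

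The main gain comes from small $h$. For $0<s<1$, let $\mathcal P_s(\alpha,\beta)$ be the set of distributions with a density bounded by $\beta$ whose characteristic function $\phi$ satisfies

$$\int_{-R}^R\omega^2|\phi(\omega)|^2d\omega\ge\alpha R^{2-2s}\qquad\text{for all }R\ge1.\tag{4}$$

This says that, at every scale, the density is no smoother than order $s$ in $L^2$. Put

$$\mathcal R_s(m,n)=\Big(\frac nm\Big)^{1/s}+\min\Big\{\frac n{m^{3/(1+2s)}},\ \Big(\frac n{m^2}\Big)^{2/(1+4s)}\Big\}.$$

In upper bounds for this class, constants may also depend on $s,\alpha,\beta,\lambda_{\min},\lambda_{\max}$.

**Theorem 2:** Let $\zeta=0$, let the law of $\xi$ belong to $\mathcal P_s(\alpha,\beta)$, and let $m\ge n\ell^9$.

(a) For a choice of $h$ depending only on $m,n,s,\ell$, the bound (3) holds with probability at least $1-\delta$ with $\mathcal E=\ell^{2+10/s}\,\mathcal R_s(m,n)$.

(b) If $s\ge\frac14$ and $n\ell^9\le m^{1/(1+2s)}$, then for $h=m^{-1/(1+2s)}$ it holds with $\mathcal E=(n+\log\frac1\delta)\,m^{-3/(1+2s)}$.

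Uniform and exponential noise satisfy (4) with $s=\frac12$, which gives the rate $nm^{-3/2}$. The density proportional to $\exp(-|cy|^{0.3})$, used in the simulations of [2], has $\phi(\omega)$ of order $|\omega|^{-1.3}$ at infinity. For it $s=0.8$ and the rate is $nm^{-15/13}$.

The index $s$ need not be known. For real numbers $\tau_1,\dots,\tau_m$ write $\tau_{ij}=\tau_i-\tau_j$ and

$$S=\sum_{i\ne j}\psi'(\tau_{ij}),\qquad N=\sum_{i\ne j}e^{-|\tau_{ij}|},\qquad D=\max_y\#\{i:y\le\tau_i\le y+1\},$$

$$\hat\kappa=(D+\ell)\min\{N,S+m\}/S^2,\tag{5}$$

with $\hat\kappa=\infty$ if $S\le0$. Take three independent samples of size $m$ and proceed as follows.

1. Run (1) on the first sample with $h=0$.
2. For $t<T$, compute $\hat\kappa_t$ by (5) from the residuals of $\hat{\mathbf w}_t$ on the second sample, divided by $\bar h_t$. Accept $t$ if $n\ell^7\hat\kappa_k\le\theta^2$ for all $k\le t$. Let $\hat h$ be the value $\bar h_t$ that minimizes $\bar h_t^2\hat\kappa_t$ over accepted $t$, or $\bar h_0$ if none is accepted.
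3. Run (1) on the third sample with $h=\hat h$.

**Theorem 3:** Let $\zeta=0$, and suppose that $\mathcal T=\{t<T: n\ell^8\kappa(\bar h_k)\le\theta^2\text{ for all }k\le t\}$ is nonempty. With probability at least $1-2\delta$, the output of this procedure satisfies (3) with

$$\mathcal E=\Big(n+\log\frac1\delta\Big)\min_{t\in\mathcal T}\bar h_t^2\,\kappa(\bar h_t).$$

In particular, under the hypotheses of Theorem 2 it attains the bounds stated there whenever $\bar h_0\ge1$ and $\bar h_{T-1}\le m^{-2}$.

Our last result shows that no method has a better rate.

**Theorem 4:** Let $0<s<1$, $s\ne\frac14$, $m\ge n$, $X\sim N(0,I_n)$ and $\zeta=0$. There are $\alpha,c>0$, depending only on $s$, such that for every estimator $\hat{\mathbf w}$ there are $\mathbf w_*$ with $\|\mathbf w_*\|\le1$ and a noise law in $\mathcal P_s(\alpha,1)$ for which

$$\Pr\big\{\|\hat{\mathbf w}-\mathbf w_*\|^2\ge c\,\mathcal R_s(m,n)\big\}\ge\tfrac1{10}.$$

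For $s=\frac14$ the same holds with $c/\log^2(em)$ in place of $c$.

## II. Preliminaries

Let $\gamma_\upsilon$ be the $N(0,\upsilon^2)$ density and $\gamma=\gamma_1$. We often use that $|\psi^{(k)}(\tau-y)|\le Ce^{-|\tau|}$ for $|y|\le1$ and $k\le4$. The first lemma uses the Fourier approach to MEE from [6]. Its part (c) follows Gallagher's proof of the large sieve [13].

**Lemma 5:** Let $\tau$ be any real random variable, with characteristic function $\phi$. Let $A,Q,L,\Lambda$ be the quantities above for $\xi=\tau$ and $h=1$.

(a) $A=\int\omega^2|\phi|^2\gamma\,d\omega\in(0,1]$ and $\int\omega^4|\phi|^2\gamma\,d\omega\le CA\Lambda$.

(b) $\sup_y\mathbf Ee^{-|y-\tau|}\le4L$, $Q\le4L$, and $cL^3\le A\le CQ$.

(c) For $0\le k\le3$, the function $g_k(y)=\mathbf E\psi^{(k)}(y-\tau)$ satisfies $\mathbf E\sup_{|y|\le1}g_k(\tau-y)^2\le CLA$.

*Proof:* The formula for $A$ follows from $\psi'(y)=\int\omega^2e^{i\omega y}\gamma(\omega)d\omega$. The second integral in (a) is at most $R^2A+Ce^{-R^2/4}$ for every $R$. Take $R^2=4\Lambda$.

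Splitting the line into unit intervals gives the first two bounds in (b), and $A\le CQ$ follows from $\psi'(y)\le Ce^{-|y|}$. The density $g(y)=\mathbf E\gamma_{1/\sqrt2}(y-\tau)$ has $\sup g\ge cL$, and Plancherel's formula gives $A=\sqrt{2\pi}\|g'\|_2^2$. Since $g(y)^{3/2}\le\frac32\int g^{1/2}|g'|\le\frac32\|g'\|_2$, we get $A\ge cL^3$.

For (c), we have $\sup_{|y|\le1}g_k(\tau-y)^2\le2\int_{\tau-1}^{\tau+1}(g_k^2+g_k'^2)$. A given point lies in $[\tau-1,\tau+1]$ with probability at most $2L$. So the expectation is at most

$$4L\int(g_k^2+g_k'^2)=4L\int\omega^{2k+2}(1+\omega^2)e^{-\omega^2}|\phi|^2d\omega\le CLA.\qquad■$$

We omit the argument $h$ when it is fixed.

**Lemma 6:** For every $h>0$,

$$\kappa\ge c\max\Big\{\frac{L+\ell/m}{mA},\ \frac Q{m^2A^2},\ \frac1m\Big\}.\tag{6}$$

If $\kappa\le1$, then $A\ge cm^{-2}$ and $\Lambda\le C\ell$. If $\ell\le m$, then $\kappa\le C/(mL^5)$. Finally, $\kappa(qh)\le2\kappa(h)$.

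*Proof:* Apply Lemma 5(b) to $\tau=\xi/h$. The first and third bounds in (6) follow from $Q\ge cA$ and $L\ge cA$. The second follows from $(mL+\ell)\min\{Q,1/m\}\ge\min\{Q,L\}\ge Q/4$. The first bound gives $A\ge cm^{-2}$ when $\kappa\le1$. For $\ell\le m$ we have $\kappa\le2Q/(mA^2)\le C/(mL^5)$. With $\phi_\xi$ the characteristic function of $\xi$,

$$A(h)=h^3\int\omega^2|\phi_\xi(\omega)|^2\gamma(h\omega)\,d\omega,\tag{7}$$

so $A(qh)\ge q^3A(h)$. Since $L$ and $Q$ are nondecreasing in $h$, we get $\kappa(qh)\le q^{-6}\kappa(h)$, and $q^{-6}\le(9/8)^3<2$. ■

We next recall some probability inequalities. For i.i.d. variables $U_i$, a kernel $H$ is called *canonical* if $\mathbf EH(u,U_1)=\mathbf EH(U_1,u)=0$ for all $u$.

**Lemma 7:** Let $p\ge1$.

(a) Let $\mathbf z_i\in\mathbb R^d$ be independent and centered, with $\|\mathbf v^\top\mathbf z_i\|_{\psi_2}\le2M$ for all unit $\mathbf v$. Let $\mathbf c\in\mathbb R^m$, let $\mathcal L$ be a symmetric matrix, and put $W=\sum_{i,j}\mathcal L_{ij}\mathbf z_i\mathbf z_j^\top$. With probability at least $1-Ce^{-p}$,

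$$\Big\|\sum_ic_i\mathbf z_i\Big\|\le C\|\mathbf c\|\sqrt{d+p},\qquad\|W-\mathbf EW\|\le C\big(\|\mathcal L\|_F\sqrt{d+p}+\|\mathcal L\|(d+p)\big).$$

(b) If $H$ is bounded, symmetric and canonical, then with probability at least $1-Ce^{-p}$,

$$\Big|\sum_{i\ne j}H(U_i,U_j)\Big|\le C\Big(pm\|H\|_{L^2}+p^{3/2}\sqrt m\,\sup_u\|H(u,\cdot)\|_{L^2}+p^2\|H\|_\infty\Big).$$

(c) For bounded kernels $H_{ij}$ and an independent copy $(U_i')$ of $(U_i)$,

$$\Big\|\sum_{i\ne j}H_{ij}(U_i,U_j)\Big\|_{L^p}\le C\Big\|\sum_{i\ne j}H_{ij}(U_i,U_j')\Big\|_{L^p}.$$

Part (a) consists of the sub-Gaussian Hoeffding and Hanson–Wright inequalities, applied on a $\frac14$-net of the sphere with at most $9^d$ points [14]. Part (b) is a weakened form of the inequality of Giné, Latała and Zinn [15, Sec. 3]. Part (c) is the decoupling inequality [16, Theorem 3.1.1].

**Lemma 8:** Let $H_{ij}$ be canonical with $|H_{ij}|\le\Omega_{ij}$, and let $\Omega$ be the matrix of these bounds with zero diagonal. For $p\ge2$, with probability at least $1-e^{-p}$,

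$$\Big|\sum_{i\ne j}H_{ij}(U_i,U_j)\Big|\le C\big(\sqrt p\,\|\Omega\|_F+p\|\Omega\|\big).$$

*Proof:* Decouple by Lemma 7(c) and symmetrize in each of the two samples. The $L^p$ norm of the sum is then at most $C\|\sum_{i\ne j}\sigma_i\sigma_j'H_{ij}(U_i,U_j')\|_{L^p}$, with independent random signs $\sigma_i,\sigma_j'$. Given the two samples, this is a centered quadratic form in the signs. Entrywise domination by $\Omega$ bounds both the Frobenius norm and the operator norm of its matrix. Integrating the tail bound of Lemma 7(a) with $d=1$ bounds the $L^p$ norm by $C(\sqrt p\|\Omega\|_F+p\|\Omega\|)$. Markov's inequality completes the proof. ■

**Lemma 9:** Let $\tau_i=\xi_i/h$ and $\kappa(h)\le\ell^{-3}$. With probability at least $1-Ce^{-2\ell}$,

$$S\asymp m^2A,\qquad N\asymp m^2Q,\qquad D+\ell\asymp mL+\ell,\qquad\hat\kappa\asymp\kappa,$$

$$\sup_{|y|\le1}\Big|\sum_{i\ne j}\psi'''(\tau_{ij}-y)\Big|\le C\Lambda S.\tag{8}$$

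*Proof:* The maximum defining $D$ is attained at some $y=\tau_i$. Given $\tau_i$, the number of other points in $[\tau_i,\tau_i+1]$ is binomial with mean at most $mL$. Bernstein's inequality and a union bound give $D\le2mL+C\ell$. For a fixed unit interval of probability at least $L/2$, the same inequality gives $D\ge mL/4-C\ell$. Each bound fails with probability at most $e^{-2\ell}$.

Let $f$ be even with $|f(y)|\le Ce^{-|y|}$, and put $\bar f(y)=\mathbf Ef(y-\tau_1)$ and $f^\circ=\mathbf Ef(\tau_{12})$. Hoeffding's decomposition reads

$$\sum_{i\ne j}\big(f(\tau_{ij})-f^\circ\big)=2(m-1)\sum_i\big(\bar f(\tau_i)-f^\circ\big)+\sum_{i\ne j}H(\tau_i,\tau_j)$$

with $H$ canonical. By Lemma 5(b), $|\bar f|\le CL$, $\|H\|_{L^2}^2\le CQ$, $\|H(y,\cdot)\|_{L^2}^2\le CL$ and $|H|\le C$. By Bernstein's inequality and Lemma 7(b), with probability at least $1-Ce^{-4\ell}$ the left side has modulus at most

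$$C\ell\Big(m^{3/2}\big(\mathbf E\bar f(\tau_1)^2\big)^{1/2}+m\sqrt Q+mL+\ell\Big).\tag{9}$$

For $f=\psi'$, Lemma 5(c) gives $\mathbf E\bar f(\tau_1)^2\le CLA$. By (6), the quantity (9) is then at most $C\ell\sqrt\kappa\,m^2A\le m^2A/4$. For $f=e^{-|\cdot|}$ we have $\mathbf E\bar f(\tau_1)^2\le4LQ$. Since $Q\ge cA$, the quantity (9) is likewise at most $m^2Q/4$. This proves the claims on $S$, $N$ and $\hat\kappa$.

For (8), take $f=\frac12[\psi'''(\cdot-y)+\psi'''(\cdot+y)]$, whose sum over ordered pairs is the sum in (8). Lemma 5(a) gives $|f^\circ|\le CA\Lambda$, and (9) is at most $m^2A$ by Lemma 5(c). Take a union bound over a grid of spacing $m^{-2}$ in $[-1,1]$. Between grid points the sum changes by at most $C\le Cm^2A$. ■

## III. Uniform Bound for the Gradient

In this section $h$ is admissible. We show that the gradient is close to a linear map on a ball of radius almost $h$. Put

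$$\mathbf u=V^{1/2}(\mathbf w-\mathbf w_*),\quad\mathbf z_i=V^{-1/2}(\mathbf x_i-\mathbf EX),\quad\tau_i=\frac{\xi_i}h,\quad a_i=\frac{\mathbf u^\top\mathbf z_i-\zeta_i}h.$$

On the letters $\tau,a,b,\mathbf z$, a double index denotes a difference. Then

$$\nabla R_h(\mathbf w)=\frac h{\sqrt{2\pi}\,m^2}V^{1/2}G(\mathbf u),\qquad G(\mathbf u)=-\sum_{i\ne j}\psi(\tau_{ij}-a_{ij})\,\mathbf z_{ij}.\tag{10}$$

With $\Gamma(\tau,a)=\psi(\tau-a)-\psi(\tau)+a\psi'(\tau)$, we write

$$G=-\sum_{i\ne j}\psi(\tau_{ij})\mathbf z_{ij}+\sum_{i\ne j}\psi'(\tau_{ij})a_{ij}\mathbf z_{ij}-\sum_{i\ne j}\Gamma(\tau_{ij},a_{ij})\mathbf z_{ij}=:G_1+G_2+G_3.$$

Let $\mathcal B=\{\mathbf u:\|\mathbf u\|\le2h/\ell^2\}$. On $\mathcal B$ we have $\mu:=(\|\mathbf u\|+\nu)/h\le3\ell^{-2}$. Put $\bar{\mathbf z}_i=(\mathbf z_i,\zeta_i/\nu)$, with $0/0=0$. Then $a_i$ is the inner product of $\bar{\mathbf z}_i$ with a vector of norm at most $\mu$.

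We condition on $\tau_1,\dots,\tau_m$ and assume that they satisfy the conclusions of Lemma 9. This does not change the law of the $\bar{\mathbf z}_i$. By (6) and $\hat\kappa\asymp\kappa$,

$$\sup_y\sum_je^{-|y-\tau_j|}\le4D,\qquad1\le D\le C\kappa S,\qquad N\le4D\min\{N,m\}\le C\kappa S^2.\tag{11}$$

Let $\Phi_i(y)=\sum_{j\ne i}\psi(\tau_{ij}-y)$. For $k=0,1,2$,

$$\sum_i\sup_{|y|\le1}\Phi_i^{(k)}(y)^2\le CD\min\{N,S+m\}\le C\kappa S^2.\tag{12}$$

Indeed, $|\Phi_i^{(k)}(y)|\le C\sum_{j\ne i}e^{-|\tau_{ij}|}\le CD$ gives the bound $CDN$. The bound $CD(S+m)$ is Lemma 5(c) for the empirical distribution of the $\tau_i$, for which $L=D/m$ and $A=(S+m)/m^2$. Removing the terms $j=i$ costs at most $Cm$.

The difficult term is $G_3$, because for some $\mathbf u\in\mathcal B$ a few of the $a_i$ may be much larger than one.

**Lemma 10:** With conditional probability at least $1-Ce^{-2\ell}$, for all $\mathbf u\in\mathcal B$,

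$$\|G_3(\mathbf u)\|\le C\mu S\big(\sqrt{n\kappa}+\mu^2\Lambda\big).\tag{13}$$

*Proof:* Fix $\mathbf u\in\mathcal B$ with $\mu>0$ and a unit vector $\mathbf v$. Let

$$p=10n\ell,\qquad B=M\sqrt{8\ell},\qquad b_i=\mathbf v^\top\mathbf z_i,\qquad d_i=|a_i|/\mu+|b_i|.$$

Then $\|d_i\|_{\psi_2}\le2M$ and $2\mu B\le1$. Define $U_i=(\tilde a_i,\tilde b_i)=(a_i,b_i)\mathbf 1\{d_i\le B\}$ and $\tilde G=\sum_{i\ne j}\Gamma(\tau_{ij},\tilde a_{ij})\tilde b_{ij}$.

*Step 1: truncation.* For all $i$ and $y>0$, (11) gives

$$\sum_j\sup_{|a|\le y}|\Gamma(\tau_{ij},a)|\le\sum_j\Big(\int_{-y}^y|\psi'(\tau_{ij}-a)|\,da+y|\psi'(\tau_{ij})|\Big)\le CDy.$$

The sums $-\mathbf v^\top G_3$ and $\tilde G$ differ only in pairs with $\max\{d_i,d_j\}>B$. Assign each such pair to the index with the larger value of $d$, say $i$. Then $|a_{ij}|,|\tilde a_{ij}|\le2\mu d_i$ and $|b_{ij}|,|\tilde b_{ij}|\le2d_i$. Hence

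$$|\mathbf v^\top G_3+\tilde G|\le C\mu D\sum_id_i^2\mathbf 1\{d_i>B\}.$$

We have $\mathbf E\exp\big(d_i^2\mathbf 1\{d_i>B\}/(8M^2)\big)\le1+2e^{-\ell}\le1+2/m$. By Markov's inequality, the right side above is at most $C\mu Dp$ with probability at least $1-e^{-p}$.

*Step 2: the truncated sum.* Since $\Gamma(-\tau,-a)=-\Gamma(\tau,a)$, the summands of $\tilde G$ are symmetric in $(i,j)$. Also $\sum_{j\ne i}\Gamma(\tau_{ij},y)=\Phi_i(y)-\Phi_i(0)-y\Phi_i'(0)$. As the $U_i$ are identically distributed, Hoeffding's decomposition is

$$\tilde G=\mathbf E\tilde G+2\sum_i\big(f_i(U_i)-\mathbf Ef_i(U_i)\big)+\sum_{i\ne j}H_{ij}(U_i,U_j),$$

where $f_i(a,b)=\mathbf E\big[\sum_{j\ne i}\Gamma(\tau_{ij},a-\tilde a_1)(b-\tilde b_1)\big]$ and the $H_{ij}$ are canonical.

The function $\Phi=\sum_i\Phi_i$ is odd, so $\Phi''(0)=0$. Taylor's formula and (8) give

$$|\mathbf E\tilde G|\le C\Lambda S\,\mathbf E|\tilde a_{12}|^3|\tilde b_{12}|\le C\mu^3\Lambda S.$$

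Taylor's formula also gives

$$|f_i(U_i)|\le C\mu^2B^3\sup_{|y|\le1}|\Phi_i''(y)|,\qquad|H_{ij}|\le C\mu^2B^3e^{-|\tau_{ij}|}.$$

The matrix $(e^{-|\tau_{ij}|})_{i\ne j}$ has Frobenius norm at most $\sqrt N$ and operator norm at most $4D$. Apply Hoeffding's inequality with (12), and Lemma 8 with (11). With probability at least $1-3e^{-p}$,

$$|\tilde G-\mathbf E\tilde G|\le C\mu^2B^3\big(S\sqrt{p\kappa}+Dp\big).$$

Now $\mu B^3\le C\ell^{-1/2}$, and $Dp\le Cn\ell\kappa S\le CS\sqrt{n\kappa}$ by (2). So with probability at least $1-4e^{-p}$, $|\mathbf v^\top G_3(\mathbf u)|$ is bounded by the right side of (13).

*Step 3: uniformity.* Take an $hm^{-7}$-net of $\mathcal B$ and a $\frac12$-net of the unit sphere. There are at most $(15m^7)^n\le e^{8n\ell}$ pairs of net points. Thus (13) holds on the first net with probability at least $1-4e^{-2\ell}$.

By (2) and (6), $m\ge cn\ell^6$. Lemma 7(a) then gives $\max_i\|\bar{\mathbf z}_i\|^2\le C(n+\ell)\le m$ with probability at least $1-Ce^{-2\ell}$. Since $|\Gamma(\tau,a)|\le Ca^2$ and $|\partial_a\Gamma|\le C$, on this event

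$$\|G_3(\mathbf u)\|\le Cm^4\mu^2,\qquad\|G_3(\mathbf u)-G_3(\mathbf u')\|\le Cm^3\|\mathbf u-\mathbf u'\|/h.$$

By (11), $S\sqrt{n\kappa}\ge\kappa S\ge c$, so an error of size $C\mu$ is absorbed in (13). If $\mu\le m^{-4}$, the first inequality proves (13). Otherwise pass to the nearest net point. This at most doubles $\mu$ and changes $G_3$ by at most $Cm^{-4}\le C\mu$. ■

**Proposition 11:** Let $h$ be admissible and $1\le p\le2\ell$. With probability at least $1-Ce^{-p}$, we have $S>0$ and

$$\Big\|\frac h{2S}G(\mathbf u)-\mathbf u\Big\|\le\frac{\|\mathbf u\|+r}4\qquad\text{for all }\mathbf u\in\mathcal B,\tag{14}$$

where

$$r=r(h,p):=C\Big\{\big(\min\{h,\Delta\}+\nu\big)\sqrt{\kappa(n+p)}+\frac{\Lambda\nu^3}{h^2}\Big\}\le\frac{\theta h}{\ell^2}.\tag{15}$$

*Proof:* We keep the conditioning above. First, $G_1=-2\sum_i\Phi_i(0)\mathbf z_i$, and

$$\sum_i\Phi_i(0)^2\le C\kappa S^2\min\{1,\Delta/h\}^2.$$

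For $\Delta\ge h$ this is (12). For $\Delta<h$ the sum is at most $m^3\Delta^2/h^2$, while $L=1$, $A\ge c$, and hence $\kappa S^2\ge cm^3$. Lemma 7(a) yields

$$\|G_1\|\le CS\min\{1,\Delta/h\}\sqrt{\kappa(n+p)}.$$

Next, let $\mathcal L_{ij}=-\psi'(\tau_{ij})$ for $i\ne j$ and $\mathcal L_{ii}=\sum_{j\ne i}\psi'(\tau_{ij})$. Then $G_2=2\sum_{i,j}\mathcal L_{ij}a_i\mathbf z_j$. Since $\operatorname{tr}\mathcal L=S$ and $\mathbf E(a_i\mathbf z_i)=\mathbf u/h$, we have $\mathbf EG_2=2S\mathbf u/h$. By (11) and (12), $\|\mathcal L\|\le C\kappa S$ and $\|\mathcal L\|_F^2\le C\kappa S^2$. By (2), $\kappa(n+p)\le3\theta^2\ell^{-5}$. Lemma 7(a) for the vectors $\bar{\mathbf z}_i$ gives, simultaneously for all $\mathbf u$,

$$\|G_2(\mathbf u)-2S\mathbf u/h\|\le C\mu S\sqrt{\kappa(n+p)}.$$

Together with Lemma 10, these estimates bound the left side of (14) by

$$C\big(\min\{h,\Delta\}+\nu+\|\mathbf u\|\big)\sqrt{\kappa(n+p)}+C\Lambda\big(\|\mathbf u\|^3+\nu^3\big)/h^2.$$

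As $\Lambda\le C\ell$, the terms containing $\mathbf u$ sum to at most $C\ell^{-5/2}\|\mathbf u\|\le\|\mathbf u\|/4$. In the same way (2) gives $r\le C\theta h\ell^{-5/2}\le\theta h/\ell^2$. Lemma 9 removes the conditioning. ■

## IV. One Step Error Analysis

Write $E_t=\|\hat{\mathbf w}_t-\mathbf w_*\|$. The unknown factor $S$ in (14) is harmless, because (1) uses only the direction of the gradient. The argument is that of [12], with an allowance for the statistical error.

**Proposition 12:** Suppose that the conclusion of Proposition 11 holds for the scaling parameter $h_t$, and that $\sqrt{\lambda_{\max}}E_t\le2h_t/\ell^2$. Then

$$E_{t+1}\le\max\Big\{\frac r{\sqrt{\lambda_{\min}}}+\theta\rho_t,\ \ \rho_{t+1}+(E_t-\rho_t)_+\Big\}.$$

*Proof:* A step has length at most $\theta\rho_t$, which settles the case $E_t\le r/\sqrt{\lambda_{\min}}$. Otherwise $\mathbf u=V^{1/2}(\hat{\mathbf w}_t-\mathbf w_*)$ lies in $\mathcal B$ and $\|\mathbf u\|>r$. By (10) and (14), the gradient is a positive multiple of $\mathbf g=V^{1/2}(\mathbf u+\mathbf e)$ with $\|\mathbf e\|\le\|\mathbf u\|/2$. Therefore

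$$\mathbf g^\top(\hat{\mathbf w}_t-\mathbf w_*)\ge\tfrac12\|\mathbf u\|^2\ge\tfrac12\sqrt{\lambda_{\min}}\,\|\mathbf u\|E_t,\qquad\|\mathbf g\|\le\tfrac32\sqrt{\lambda_{\max}}\,\|\mathbf u\|.$$

The cosine of the angle between $\mathbf g$ and $\hat{\mathbf w}_t-\mathbf w_*$ is thus at least $\theta$. It follows that $E_{t+1}\le F(E_t)$, where

$$F(y)=\sqrt{y^2-2\theta^2\rho_ty+\theta^2\rho_t^2}=\sqrt{(y-\theta^2\rho_t)^2+\theta^2q^2\rho_t^2}.$$

The function $F$ is convex and $1$-Lipschitz, and $F(0)=\theta\rho_t\le q\rho_t=F(\rho_t)$. Hence $F(y)\le q\rho_t+(y-\rho_t)_+$ for $y\ge0$. ■

## V. Error Bounds and Convergence Rates

*Proof of Theorem 1:* Apply Proposition 11 with $p=2\ell$ to every admissible $\bar h_t$ with $t<T$. The total failure probability is at most $CTe^{-2\ell}\le\delta/2$. For these parameters (15) gives $r/\sqrt{\lambda_{\min}}\le\rho_t/3$. Since $\frac13+\theta\le q$, Proposition 12 shows that

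$$E_t\le\rho_t\ \Longrightarrow\ E_{t+1}\le\rho_{t+1}\qquad\text{whenever }h_t=\bar h_t\text{ is admissible}.\tag{16}$$

So $E_t\le\rho_t$ up to and including the first $t$ with $\bar h_t\le h$, or up to $T$ if there is no such $t<T$.

Apply Proposition 11 to $h$ as well, with $p=\log(2C/\delta)$, so that it fails with probability at most $\delta/2$. Put $r'=r(h,p)/\sqrt{\lambda_{\min}}$. Suppose that $\bar h_t\le h$ and $E_t\le\rho_t+r'$. By (15),

$$\sqrt{\lambda_{\max}}\,E_t\le(\bar h_t+h/3)/\ell^2\le2h/\ell^2,$$

and Proposition 12 gives $E_{t+1}\le\rho_{t+1}+r'$. By induction $E_T^2\le2\rho_T^2+2r'^2$, which is (3). ■

For the remaining proofs put $h_*=m^{-1/(1+2s)}$ and $\bar n=nh_*$. Substitution gives

$$\mathcal R_s(m,n)=h_*^2\big(\bar n^{1/s}+\min\{\bar n,\bar n^{2/(1+4s)}\}\big)\asymp h_*^2\times\begin{cases}\bar n^{1/s},&\bar n\ge1,\\ \bar n^{\max\{1,\,2/(1+4s)\}},&\bar n\le1.\end{cases}\tag{17}$$

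*Proof of Theorem 2:* For $h\le1$, (4) and (7) give $A(h)\ge ch^{1+2s}$. Moreover $Q(h)\le4L(h)\le4\beta h$. Define the decreasing function

$$\kappa_s(h)=\frac1{mh^{2s}}+\frac1{m^2h^{1+4s}}.$$

If $\ell/m\le h\le1$, the second entry of the minimum in $\kappa$ gives $\kappa(h)\le C\kappa_s(h)$. If $h<\ell/m$, the first entry gives $\kappa(h)\le C\ell\kappa_s(h)$. For $h\ge1$ we have $L(h)\ge L(1)\ge cA(1)\ge c$, so $\kappa(h)\le C/m$ by Lemma 6. Thus, for $h\le1$,

$$\sup_{h'\ge h}\kappa(h')\le\begin{cases}C\kappa_s(h),&h\ge\ell/m,\\ C\ell\kappa_s(h),&h<\ell/m.\end{cases}\tag{18}$$

In both parts we choose $h\in[m^{-2},1]$ so that the right side is at most $C/(n\ell^9)$. Then

$$n\ell^8\kappa(h')\le\theta^2\qquad\text{for all }h'\ge h,\tag{19}$$

and Theorem 1 applies.

In (b), $h=h_*$ satisfies $mh_*=h_*^{-2s}\ge\ell^{18s}\ge\ell$ and $\kappa_s(h_*)=2h_*\le2/(n\ell^9)$. So (19) holds and $h^2\kappa(h)\le Ch_*^3$, as claimed.

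In (a), let $\tilde h=h_*$ if $\bar n\le1$ and $s\ge\frac14$. Otherwise let

$$\tilde h=\max\big\{(n/m)^{1/(2s)},(n/m^2)^{1/(1+4s)}\big\}=h_*\max\big\{\bar n^{1/(2s)},\bar n^{1/(1+4s)}\big\}.$$

In either case $n\kappa_s(\tilde h)\le2$, and $n\tilde h^2\kappa_s(\tilde h)\le C\mathcal R_s(m,n)$ by (17). Take $h=\min\{1,\ell^{5/s}\tilde h\}$. If $h<1$, then $n\kappa_s(h)\le2\ell^{-10}$. If $h=1$, the right side of (18) is at most $C/m$. So (19) holds, and

$$\Big(n+\log\frac1\delta\Big)h^2\kappa(h)\le C\ell^{2+10/s}\,n\tilde h^2\kappa_s(\tilde h)\le C\ell^{2+10/s}\,\mathcal R_s(m,n).\qquad■$$

*Proof of Theorem 3:* Let $\mathcal T'\supset\mathcal T$ be the set of $t<T$ for which $\bar h_0,\dots,\bar h_t$ are admissible. By (16), with probability at least $1-\delta/2$ the first run satisfies $E_t\le\rho_t$ for all $t\in\mathcal T'$. Condition on such a first sample and fix $t\in\mathcal T'$.

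Up to a common shift, the normalized residuals on the second sample are i.i.d. copies of $\tau-a$. Here $\tau=\xi/\bar h_t$, and $a$ is centered and independent of $\tau$, with $\mathbf Ea^2\le\ell^{-4}$ and $\|a\|_{\psi_2}\le M\ell^{-2}$. Let $A',Q',L'$ be the quantities of Lemma 5 for $\tau-a$. We compare them with those for $\tau$.

Since $\Pr\{|a|\le1\}\ge\frac12$, we have $L/12\le L'\le L$. With an independent copy $a'$ of $a$, we have $Q\,\mathbf Ee^{-|a-a'|}\le Q'\le Q\,\mathbf Ee^{|a-a'|}$. The characteristic function of $a$ has squared modulus at least $1-\omega^2\ell^{-4}$, so Lemma 5(a) gives $A(1-C\Lambda\ell^{-4})\le A'\le A$. Hence passing from $\tau$ to $\tau-a$ changes $\kappa$ by at most a constant factor. By Lemma 9, with conditional probability at least $1-\delta/2$,

$$\hat\kappa_t\asymp\kappa(\bar h_t)\qquad\text{for all }t\in\mathcal T'.$$

On this event every $t\in\mathcal T$ is accepted. Conversely, every accepted index lies in $\mathcal T'$. Indeed $0\in\mathcal T'$, and if $t\in\mathcal T'$ is accepted, Lemma 6 gives $n\ell^7\kappa(\bar h_{t+1})\le C\theta^2$, so $\bar h_{t+1}$ is admissible. It follows that all scaling parameters of the third run are admissible and that

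$$\hat h^2\kappa(\hat h)\le C\min_{t\in\mathcal T}\bar h_t^2\kappa(\bar h_t).$$

Since $\hat h$ is independent of the third sample, Theorem 1 proves the first claim.

For the second, let $h$ be chosen as in the proof of Theorem 2. Some $\bar h_t$ with $t<T$ lies in $[h,2h]$. This $t$ belongs to $\mathcal T$ by (19), and (18) gives the same bounds for $\bar h_t^2\kappa(\bar h_t)$ up to a factor $4$. ■

## VI. Minimax Lower Bound

We perturb a smooth density by bumps with random signs. This device, and the threshold $s=\frac14$, are familiar from the estimation of quadratic functionals [17]. That hidden fine structure of the noise can obstruct location estimation was shown in [9]. Here the bumps are placed at all scales, and the information in the data is bounded through de Bruijn's identity.

*Proof of Theorem 4:* Constants in this proof depend only on $s$.

*Step 1: the densities.* Let $f_0\le\frac12$ be a density that is supported in $[-1,2]$, equals $\frac12$ on $[0,1]$, and is the square of a smooth function. Its Fisher information is finite. Let $\chi\ne0$ be smooth and supported in $[0,1]$, with $|\chi|\le1$ and $\int\chi=0$. For an integer $B$ with $B^s\ge2$ and coefficients $\sigma_{jk}\in[-1,1]$, put

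$$f_\sigma=f_0+\frac18\sum_{j\ge0}B^{-js}g_j,\qquad g_j(y)=\sum_{k=0}^{B^j-1}\sigma_{jk}\,\chi(B^jy-k).$$

Then $f_\sigma$ is a density with $f_0/2\le f_\sigma\le1$, and

$$\|g_j^{(i)}\|_2=B^{ij}\|\chi^{(i)}\|_2\Big(B^{-j}\sum_k\sigma_{jk}^2\Big)^{1/2},\qquad i=0,1,2.\tag{20}$$

We verify (4) when all $\sigma_{jk}=\pm1$. The seminorm $|g|_R=\big(\frac1{2\pi}\int_{-R}^R\omega^2|\hat g|^2\big)^{1/2}$ satisfies

$$\|g'\|_2-\|g''\|_2/R\le|g|_R\le\min\{\|g'\|_2,\,R\|g\|_2\}.$$

At $R_j=2B^j\|\chi''\|_2/\|\chi'\|_2$, the triangle inequality therefore gives

$$|f_\sigma|_{R_j}\ge\frac{B^{j(1-s)}}8\Big(\frac{\|\chi'\|_2}2-\frac{\|\chi'\|_2}{B^{1-s}-1}-\frac{R_0\|\chi\|_2}{B^s-1}\Big)-\|f_0'\|_2.$$

Fix $B$ so large that the bracket is positive. Since $|f_\sigma|_R$ is nondecreasing in $R$, (4) holds for all large $R$, uniformly in $\sigma$. For the remaining $R\ge1$, note that the common compact support forces $|\hat f_\sigma|\ge\frac12$ on a fixed neighborhood of zero. Hence $f_\sigma\in\mathcal P_s(\alpha,1)$ for some $\alpha=\alpha(s)$.

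*Step 2: reduction to Fisher information.* Draw independent uniform signs $\sigma_{jk}$. Independently draw $\mathbf w_*$ uniformly from $\{\pm r/\sqrt n\}^n$, where $r\le1$ is chosen below. Given $\sigma$, let $\boldsymbol\xi\in\mathbb R^m$ have i.i.d. coordinates with density $f_\sigma$.

The response vector $\mathbf y$ has the law of $\boldsymbol\xi+r\mathbf Z$, where $\mathbf Z\sim N(0,I_m)$ is independent of $\boldsymbol\xi$. Write $\mathsf H$ for differential entropy. The mutual information $I$ between $\mathbf w_*$ and the data satisfies

$$I=\mathsf H(\mathbf y|\mathbf x_1,\dots,\mathbf x_m)-\mathsf H(\boldsymbol\xi)\le\mathsf H(\boldsymbol\xi+r\mathbf Z)-\mathsf H(\boldsymbol\xi)=\int_0^r\upsilon J(\upsilon)\,d\upsilon.\tag{21}$$

Here $J(\upsilon)=\int\|\nabla P_\upsilon\|^2/P_\upsilon$, and $P_\upsilon$ is the density of $\boldsymbol\xi+\upsilon\mathbf Z$. The last equality is de Bruijn's identity [18], which applies because $\boldsymbol\xi$ has a bounded, compactly supported density.

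Let $\bar\sigma$ be the conditional mean of $\sigma$ given coordinates $2,\dots,m$ of $\boldsymbol\xi+\upsilon\mathbf Z$. Since $f_\sigma$ is affine in $\sigma$, the conditional density of the first coordinate is $f_{\bar\sigma}*\gamma_\upsilon$. By exchangeability,

$$J(\upsilon)=m\,\mathbf E\int\frac{\big((f_{\bar\sigma}*\gamma_\upsilon)'\big)^2}{f_{\bar\sigma}*\gamma_\upsilon}.\tag{22}$$

*Step 3: bounding $J$.* We claim that

$$\mathbf E\bar\sigma_{jk}^2\le C\min\{1,\,mB^{-j(1+2s)}\}.\tag{23}$$

By Jensen's inequality, the left side can only increase if we condition instead on $\xi_2,\dots,\xi_m$ and all the other signs. Fix those signs. Let $f_\pm$ be the densities for $\sigma_{jk}=\pm1$, and $P_\pm$ their $(m-1)$-fold products. The second moment of the conditional mean is then

$$\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le m\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le CmB^{-j(1+2s)}.$$

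The last step uses $f_\pm\ge\frac14$ on $[0,1]$. This proves (23).

For smooth $g$ supported in $[0,1]$, write $(g*\gamma_\upsilon)'$ as $g'*\gamma_\upsilon$ or as $g*\gamma_\upsilon'$. The Cauchy–Schwarz inequality gives

$$\big((g*\gamma_\upsilon)'\big)^2\le(\mathbf 1_{[0,1]}*\gamma_\upsilon)\,\min\big\{g'^2*\gamma_\upsilon,\ g^2*(\gamma_\upsilon'^2/\gamma_\upsilon)\big\}.$$

Since $f_{\bar\sigma}\ge\frac14\mathbf 1_{[0,1]}$, it follows that

$$\int\frac{((g*\gamma_\upsilon)')^2}{f_{\bar\sigma}*\gamma_\upsilon}\le4\min\{\|g'\|_2^2,\ \|g\|_2^2/\upsilon^2\}.$$

Similarly, $f_{\bar\sigma}\ge f_0/2$ bounds the corresponding integral for $f_0$ by $2\int f_0'^2/f_0$. Apply Minkowski's inequality in (22), together with (20) and (23). For $\upsilon\le1$ we obtain

$$\sqrt{J(\upsilon)}\le C\sqrt m\sum_{j\ge0}B^{-js}\min\{B^j,\upsilon^{-1}\}\min\{1,\sqrt m\,B^{-j(s+1/2)}\},$$

where the term $j=0$ absorbs the contribution of $f_0$. With $y=\upsilon/h_*$ and $y_j=B^{-j}/h_*$, this reads

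$$J(\upsilon)\le Ch_*^{-3}\,\Sigma(y)^2,\qquad\Sigma(y)=\sum_j\frac{y_j^s\min\{1,y_j^{s+1/2}\}}{\max\{y_j,y\}}.$$

Summing geometric series gives $\Sigma(y)\le Cy^{s-1}$ for $y\ge1$. For $y\le1$, the summands are $y_j^{2s+1/2}/y$, $y_j^{2s-1/2}$ and $y_j^{s-1}$ on the ranges $y_j\le y$, $y<y_j\le1$ and $y_j>1$, respectively. So $\Sigma(y)\le C\max\{1,y^{2s-1/2}\}$ if $s\ne\frac14$, and $\Sigma(y)\le C\log(e/y)$ if $s=\frac14$. By (21),

$$I\le\frac C{h_*}\,\Theta\Big(\frac r{h_*}\Big),\qquad\Theta(y)=\begin{cases}y^{2s},&y\ge1,\\ y^{\min\{2,\,1+4s\}},&y\le1,\ s\ne\frac14,\\ y^2\log^2(e/y),&y\le1,\ s=\frac14.\end{cases}$$

*Step 4: conclusion.* Choose $r$ by $\Theta(r/h_*)=c_1\bar n$, with a small constant $c_1\le1$. Then $r\le1$, because $\Theta(1/h_*)=mh_*\ge\bar n$. Moreover $I\le Cc_1n$. By (17), $r^2\ge c\,\mathcal R_s(m,n)$, with a loss of at most $\log^2(em)$ when $s=\frac14$.

Two points of the cube that lie in one ball of radius $r/4$ differ in at most $n/16$ coordinates. By Hoeffding's inequality, such a ball has prior mass at most $e^{-n/3}$. Suppose that $\|\hat{\mathbf w}-\mathbf w_*\|\le r/4$ with probability at least $\frac9{10}$ under the prior. The data processing inequality then gives

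$$I\ge\mathrm{kl}\big(\tfrac9{10},e^{-n/3}\big)\ge c_2n,$$

where $\mathrm{kl}$ is the binary relative entropy and $c_2>0$ is absolute. This is impossible for small $c_1$. Hence $\|\hat{\mathbf w}-\mathbf w_*\|>r/4$ with probability at least $\frac1{10}$ for some $(\mathbf w_*,\sigma)$. ■

## VII. Discussions

The fast rates require independence of the noise and the input, which [2] does not assume. Under $\mathbf E(Y|X)=\mathbf w_*^\top X$ alone they are impossible. Let $X$ be a random sign, and let $Y$ given $X$ have density $(1+3wXy)/2$ on $[-1,1]$, with $|w|\le\frac16$. Then $\mathbf E(Y|X)=wX$, and every conditional noise density has jumps. The $\chi^2$ divergence of one observation from the case $w=0$ is $3w^2$. So $w=0$ and $w=c/\sqrt m$ cannot be reliably distinguished, and no estimator improves on the order $1/m$.

The optimality in Theorem 4 is over the class $\mathcal P_s$, not for each of its members. If the noise is known to have a simple shape, specialized methods can be faster. For uniform noise in fixed dimension, for example, the methods of [8]–[10] reach a squared error near $m^{-2}$. Theorem 4 shows that no estimator attains this rate throughout $\mathcal P_{1/2}$.

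We have treated only the Gaussian kernel, and (1) uses normalized steps where [2] uses prescribed ones. The conditions on $m$ and $h$ contain powers of $\ell$ that we have not tried to minimize, and they are not meant as tuning rules for small samples. For fixed $\delta$, the upper and lower bounds agree up to a constant when $s>\frac14$ and $n\ell^9\le m^{1/(1+2s)}$. In the other regimes the exact logarithmic factors remain open.
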